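# Label Noise Stochastic Gradient Descent Fails Where Its Implicit Regularizer Is Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic gradient descent (SGD) with label noise is commonly understood as gradient descent on the training loss plus a sharpness penalty. We prove that this description breaks down as soon as the penalty is strong enough to prevent overfitting. The setting is rank-$r$ matrix sensing in dimension $p$ at bounded signal-to-noise ratio, with $n$ labels of noise variance $\sigma^2$ and a factorized model with $d$ parameters. At the right strength, the sharpness penalty attains the minimax error $\sigma^2rp/n$. At that strength and every larger one, label noise SGD has long-run error at least of order $\sigma^2\min\{d/n,n/d\}$, the variance scale of unregularized least squares. For $d\asymp n\gg rp\log p$, the algorithm is therefore inconsistent while its implicit regularizer is consistent. The bound holds at every batch size, and we also give one for averaged iterates. For isotropic designs, we show that the continuous-time algorithm fails at every noise strength. The cause is that independent label noise expands low-dimensional volumes in parameter space. Using each noise sample twice, with opposite signs, removes this effect and restores the minimax rate in the small-step limit.

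## 1 INTRODUCTION

A basic question about noisy training is whether the injected noise improves generalization, and how its strength should scale with the sample size and the dimension. Isotropic noise, as in stochastic gradient Langevin dynamics (SGLD), perturbs every parameter, and its stability bounds grow with the dimension [6]. Label noise perturbs only the directions in which the current predictions can move. Huh and Rebeschini [10] set out to quantify this advantage. They tune the learning rate as a function of $n$, and attribute part of a milder dimension dependence to the low dimension of the driving noise. Their uniform dissipativity condition forces the loss to be strongly convex, so the question remains open for factorized models.

For such models, the standard account is implicit regularization. Near a minimizer and for weak noise, label noise SGD follows gradient descent on the loss plus a multiple of the trace of the Gauss–Newton matrix [1, 3, 12]. In diagonal linear networks this yields sparse recovery [8] and a weighted Lasso [17]. In matrix factorization the penalty is essentially the nuclear norm [4]. Stéphanovitch and Stromme [19] recently proved that label noise SGD with a sufficiently small step recovers a low-rank matrix from *noiseless* measurements, even from a large initialization.

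With noiseless labels, an arbitrarily weak penalty is enough. With noisy labels, the penalty must exceed a threshold, and the perturbative analyses do not say whether the algorithm still follows its regularizer there. We show that in symmetric matrix sensing it does not.

### 1.1 Contributions

Let $\eta$ be the learning rate, $\delta$ the variance of the injected noise and $k$ the batch size. The strength of the implicit penalty is the *temperature* $\lambda=\eta\delta/(2k)$. The critical temperature is $\lambda_\star=\sigma/\sqrt{np}$.

Our main result, Theorem 1, is a lower bound for all $\lambda\gtrsim\lambda_\star$. After a burn-in period, the time-averaged error is at least of order $\lambda^2np\,\min\{d/n,n/d\}$. This holds from every full-rank initialization, for both the flow and the discrete algorithm. Theorem 2 shows that the penalized estimator is minimax optimal at a constant multiple of $\lambda_\star$ and overfits well below $\lambda_\star$. Hence there is no temperature at which the algorithm and its regularizer both improve on $\sigma^2\min\{d/n,n/d\}$ by more than a constant factor.

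For isotropic designs, Theorem 3 gives a lower bound for the flow at *every* temperature, even after averaging. Theorem 4 shows that antithetic label noise does reach the penalized estimator.

The closest earlier work on the mechanism is by Varre, Sagitova and Flammarion [21]. They show that label noise drives a determinant to zero in linear networks, and they identify a repulsion between singular values. We use the other end of the spectrum. The full volume shrinks, but volumes of dimension up to a constant fraction of $p$ grow. For uncontrolled isotropic linear flows this is classical [11, 15]. What is new here is that the growth survives fixed label errors and the feedback from the loss, and that it determines the test error.

Section 2 gives the setup and Section 3 the results. Section 4 describes the proofs, Section 5 compares with SGLD and diagonal networks, and Section 6 concludes. Full proofs are in the appendices.

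## 2 SETUP AND PRELIMINARIES

We write $\langle\cdot,\cdot\rangle$ for the trace inner product and $\|\cdot\|_F,\|\cdot\|_{op},\|\cdot\|_*$ for the Frobenius, operator and nuclear norms. On $\mathbb R^n$ we use $\langle a,b\rangle_n=\frac1n\sum_i a_ib_i$ and its norm $\|\cdot\|_n$.

The data are symmetric $p\times p$ matrices $A_i$ with labels
$$y_i=\langle A_i,M_\star\rangle+\varepsilon_i,\qquad i=1,\dots,n.$$
Here $M_\star\succeq0$ has rank at most $r$, where $r\ge1$, and the $\varepsilon_i$ are independent $\mathcal N(0,\sigma^2)$. Define
$$\mathcal AY=(\langle A_i,Y\rangle)_{i\le n},\qquad \mathcal A^*a=\frac1n\sum_ia_iA_i,\qquad \mathcal T(Y)=\frac1n\sum_iA_iYA_i .$$

The parameter $W\in\mathbb R^{p\times m}$ has $d=pm$ entries and represents $M=\frac12WW^\top$. The empirical risk is $L_S(W)=\frac12\|\mathcal AM-y\|_n^2$. For the designs below, the excess population risk is $\frac12\|M-M_\star\|_F^2$. We call $\|M-M_\star\|_F^2$ the *error*.

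### 2.1 Label Noise Stochastic Gradient Descent

At each step, draw a uniform batch $B\subset[n]$ of size $k$ and fresh independent noise variables $\xi_i$ with mean zero and variance $\delta$. A gradient step on the labels $y_i+\xi_i$ is
$$W_{t+\eta}=(I+X_t)W_t,\qquad X_t=\frac\eta k\sum_{i\in B}\big(y_i+\xi_i-\langle A_i,M_t\rangle\big)A_i. \tag{1}$$
We index the iterates by $t\in\eta\mathbb N$ and hold them constant between steps. The averaged predictor is $\overline M_T=\frac1T\int_0^TM_t\,dt$.

The continuous-time algorithm is the flow
$$dW_t=\mathcal A^*(y-\mathcal AM_t)\,W_t\,dt+\sqrt{2\lambda/n}\sum_iA_iW_t\,d\beta^i_t, \tag{2}$$
where the $\beta^i$ are independent Brownian motions. This is the stochastic gradient flow of [10] with a full batch. It does not explode, because the drift of $\operatorname{tr}M_t$ is at most $\frac12\|y\|_n^2+2\lambda\|\mathcal T(I)\|_{op}\operatorname{tr}M_t$.

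### 2.2 The Implicit Regularizer

The sharpness of $W$ is $R(W)=\frac1n\sum_i\|A_iW\|_F^2=2\langle\mathcal T(I),M\rangle$. The objective that [1, 3, 12] associate with label noise at small step sizes is
$$F_\lambda(W)=L_S(W)+\tfrac\lambda2R(W).$$
We write $\widehat M_\lambda$ for the matrix represented by any global minimizer of $F_\lambda$. We also use the scales
$$\nu=\lambda p,\qquad h=\lambda\sqrt{np},\qquad s=\sigma\sqrt{p/n}.$$
They satisfy $h^2=\nu\lambda n$ and, for $\sigma>0$, $h/\sigma=\nu/s=\lambda/\lambda_\star$.

### 2.3 Assumptions

**Assumption 1 (A1).** $A_i=(\Gamma_i+\Gamma_i^\top)/2$, where the $\Gamma_i$ have independent standard Gaussian entries and are independent of $\varepsilon$. Moreover $n\le e^p$.

**Assumption 2 (A2).** The width satisfies $2r\le m\le p$. The smallest singular value $s_0$ of $W_0$ is positive. The initialization may depend on the data.

The evolution of $M_t$ depends on $W_0$ only through $M_0$. Wider models with $M_0\succ0$ are therefore covered by the case $m=p$.

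The phrase *with high probability* refers to the data and means with probability tending to one as $p\to\infty$. The event in question never depends on $\lambda,\eta,k$ or $W_0$.

## 3 MAIN RESULTS

### 3.1 Lower Bounds for Label Noise SGD

**Theorem 1 (Error of label noise SGD).** *For every $K\ge1$ there are $c,C>0$, depending only on $K$, such that the following holds with high probability under A1 and A2. Suppose that*
$$n\ge Cp(r+\log p),\qquad \max\{\sigma,\|M_\star\|_F\}\le Kh.$$
*For $u\ge1$ let*
$$T_0=\frac C\nu\Big(u+\frac{\operatorname{tr}M_0}{\lambda n}+\log^+\frac{\lambda n}{s_0^2}\Big).$$
*With probability at least $1-2e^{-u}$ over the training noise, the flow (2) satisfies, for all $T\ge T_0$,*
$$\frac1T\int_0^T\|M_t-M_\star\|_F^2\,dt\ \ge\ c\,h^2\min\Big\{\frac dn,\frac nd\Big\}, \tag{3}$$
*and, if $d\ge n$,*
$$\|\overline M_T-M_\star\|_F^2\ \ge\ c\,h^2\,\frac n{p^2}. \tag{4}$$

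*For the discrete algorithm (1), assume in addition that $|\xi_i|\le K\sqrt\delta$ and $\eta\lambda np\le c/L^2$ for some $L\ge1$. Let $T_L$ be the first time at which $\operatorname{tr}M_t>L\lambda n$. Then, with the same probability and for any batch size, the same bounds hold for all $T\in\eta\mathbb N$ with $T_0\le T\le T_L$.*

**Remark 1 (Step size).** The step size condition is equivalent to $\delta/k\ge 2L^2h^2/c$. At the critical temperature, it asks that $\delta/k$ be a large constant multiple of $\sigma^2$. The time $T_L$ only excludes runs whose norm becomes still larger. Appendix B.3 shows that
$$\mathbb P(T_L\le T)\le Ce^{C\nu T}\big(1+\operatorname{tr}M_0/(\lambda n)\big)/L.$$
Neither $T_0$ nor the lower bounds depend on $L$.

### 3.2 Separation from the Implicit Regularizer

**Theorem 2 (Error of the penalized estimator).** *There are absolute constants $c,C>0$ such that the following holds with high probability under A1 and A2, when $\sigma>0$ and $n\ge Cp(r+\log p)$.*

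*(a) If $\lambda\ge C\lambda_\star$, then $\|\widehat M_\lambda-M_\star\|_F^2\le Ch^2rp/n$.*

*(b) If $\lambda\le\lambda_\star/C$, then $\|\widehat M_\lambda-M_\star\|_F^2\ge c\,\sigma^2\min\{d/n,n/d\}$.*

Part (a) is the usual nuclear norm analysis [14], included for comparison. At $\lambda=C\lambda_\star$ it gives the minimax rate $\sigma^2rp/n$ of low-rank estimation [2].

**Remark 2 (No temperature works for both).** Let $\|M_\star\|_F=O(\sigma)$. Every $\lambda>0$ is covered by Theorem 1, with a fixed $K$, or by Theorem 2(b). So at each temperature, either the flow or the penalized estimator has error $\gtrsim\sigma^2\min\{d/n,n/d\}$.

For example, take $r=1$, $n=d=p^{3/2}$ and $\lambda=C\lambda_\star$. The penalized estimator has error $O(\sigma^2p^{-1/2})$, and the algorithm has error $\Omega(\sigma^2)$. For $n=d=p^2$, the penalized estimator has error $O(\sigma^2/p)$, and even the averaged iterate has error $\Omega(\sigma^2)$.

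### 3.3 Isotropic Designs at Every Temperature

A fixed design is *isotropic* if $\|\mathcal AY\|_n=\|Y\|_F$ for all symmetric $Y$. An example is matrix denoising, where every entry is observed equally often with the appropriate normalization.

**Theorem 3 (All temperatures).** *There is an absolute constant $c>0$ with the following property. Let the design be isotropic, $m=p$, $\sigma>0$ and $\operatorname{tr}M_\star\le c\,\sigma p^{3/2}/\sqrt n$. With high probability, for every $\lambda>0$ and every invertible $W_0$, the flow (2) satisfies almost surely*
$$\liminf_{T\to\infty}\|\overline M_T-M_\star\|_F^2\ \ge\ c\Big(\frac{\sigma^2p^2}n+\lambda^2p^3\Big).$$

**Remark 3 (Sharpness of the bound).** Ordinary least squares has error of order $\sigma^2p^2/n$ here, so no temperature improves on it by more than a constant factor. The proof of Theorem 2(a) still gives $\sigma^2rp/n$ for the penalized estimator. For $M_\star=0$, Theorem 3 is tight up to constants at every temperature (Appendix B.6).

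### 3.4 Antithetic Label Noise

In *antithetic label noise SGD*, each batch is used for two consecutive steps. The first uses the labels $y_i+\xi_i$ and the second uses $y_i-\xi_i$, with uniform random signs $\xi_i=\pm\sqrt\delta$. This adapts to labels the anticorrelated parameter noise of Orvieto et al. [16].

**Theorem 4 (Antithetic noise reaches the penalized estimator).** *Suppose $\mathcal T(I)\succ0$, $m=p$ and $W_0$ is invertible. Fix $\lambda>0$ and $k$, and let $\eta\to0$. Antithetic label noise SGD converges in probability, uniformly on bounded time intervals, to the gradient flow of $F_\lambda$. That flow converges to a global minimizer of $F_\lambda$.*

The noise has the same distribution at each step in the two algorithms. The failure in Theorem 1 is thus caused by its independence over time.

## 4 PROOF SCHEMES

### 4.1 Proof for the Lower Bounds

Write $E=\mathcal A^*\varepsilon$ and $e_t=\mathcal A(M_t-M_\star)$. The drift matrix in (2) is $E-\mathcal A^*e_t$. Under A1, the expectation of $\mathcal T(Y)$ for symmetric $Y$ is
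$$\mathcal T_0(Y)=\tfrac12\big((\operatorname{tr}Y)I+Y\big).$$
We use the data only through the following standard facts.

**Lemma 1 (Data).** *Assume A1 and $n\ge p$. There is an absolute constant $C_0\ge 2$ such that, with high probability, for all symmetric $Y$:*

*(i) $\max_i\|A_i\|_{op}\le C_0\sqrt p$ and $\|\varepsilon\|_n\le2\sigma$.*

*(ii) $\|\mathcal AY\|_n\ge\frac14\|Y\|_F-C_0\sqrt{p/n}\,\|Y\|_*$. If $\operatorname{rank}Y\le 2n/p$, then $\|\mathcal AY\|_n\le C_0\|Y\|_F$.*

*(iii) $\|\mathcal A^*\mathcal AM_\star-M_\star\|_{op}\le C_0\|M_\star\|_F\sqrt{p/n}$.*

*(iv) $\|E\|_{op}\le C_0s$, $|\operatorname{tr}E|\le s\sqrt p$, and at least $p/4$ eigenvalues of $E$ are at least $s/C_0$.*

*(v) $\|\mathcal T(Y)-\mathcal T_0(Y)\|_F\le C_0p\sqrt{(\log p)/n}\,\|Y\|_F$.*

Let $q=\lceil\min\{d,n\}/(8p)\rceil$. For large $p$, the hypotheses of Theorem 1 give $q\le\min\{m/2,\,p/4,\,n/p\}$.

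For a $p\times q$ matrix $Z$ of rank $q$, let $P$ be the orthogonal projection onto its column space, let $Q=I-P$, and define the log-volume
$$v(Z)=\tfrac12\log\det Z^\top Z.$$

**Lemma 2 (Expansion).** *Let $X$ be symmetric with $\|X\|_{op}\le1/10$. Let $Z'=(I+X)Z$ have projection $P'$. Then*
$$v(Z')-v(Z)=\langle X,P\rangle+\tfrac12\langle Q-P,XPX\rangle+\rho_1,$$
$$P'-P=QXP+PXQ+\big(QXPXQ-PXQXP-QXPXP-PXPXQ\big)+\rho_2,$$
*where $|\rho_1|+\|\rho_2\|_*\le C\|X\|_{op}\|XP\|_F^2$ for an absolute constant $C$.*

If $\mathcal T=\mathcal T_0$, the injected noise contributes through the quadratic terms, per unit time,
$$\tfrac12\lambda q(p-2q-1)\ \text{ to }v,\qquad\text{and}\qquad\lambda(qI-pP)\ \text{ to }P. \tag{5}$$
The first quantity is at least $\nu q/8$, so label noise expands $q$-dimensional volumes.

The label errors contribute $\langle E,P\rangle$ to the drift of $v$. This term can be negative and, near $\lambda_\star$, is as large as the expansion. By (5), however, $\langle E,P\rangle$ relaxes at rate exactly $\nu$ under the noise. We can therefore cancel it with a corrector, by using
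$$V(Z)=v(Z)+\langle E,P\rangle/\nu .$$

Let $Z_t$ consist of the first $q$ columns of $W_t$, and put
$$\zeta=\eta\lambda np,\qquad\gamma=\sqrt{p(r+\log p)/n}+p^{-1/2}+L\sqrt\zeta .$$
For the flow, set $\zeta=0$ and $T_L=\infty$. The hypotheses of Theorem 1 let us take $\gamma$ smaller than any given function of $K$. Below, $C_K$ and $c_K$ denote positive constants that depend only on $K$, and not on the constants $c,C$ of Theorem 1. The next two lemmas hold under the hypotheses of Theorem 1, on the event of Lemma 1.

**Lemma 3 (Volume bound).** *With probability at least $1-e^{-u}$, for all $T\le T_L$,*
$$V(Z_T)-V(Z_0)\ge\frac{\nu qT}{32}-\frac{C_K}\nu\int_0^T\|e_t\|_n^2\,dt-C_Kqu .$$

Thus the weights can stay bounded only if the prediction errors on the training inputs are large. For $d<n$ these are comparable to test errors. For $d\ge n$ they need not be, and we convert them into a bias in the trace.

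**Lemma 4 (Trace bound).** *With probability at least $1-e^{-u}$, for all $T\le T_L$,*
$$\operatorname{tr}M_T+\int_0^T\|e_t\|_n^2\,dt\le\operatorname{tr}M_0+2\lambda nu+C_KT\Big(\|M_\star\|_F\|\overline M_T-M_\star\|_F+\nu\operatorname{tr}\overline M_T+\gamma h^2\Big).$$

The trace is linear in $M$, which explains why averaging does not remove the error. In discrete time, both lemmas refer to $T\in\eta\mathbb N$.

### 4.2 Proof for Isotropic Designs

For an isotropic design, $M_t$ solves a stochastic Riccati equation. We linearize it in the classical way, as for Oja's flow [23] and the matrix Dufresne identity [18]. This bounds $\operatorname{tr}\overline M_T$ from below by the volume growth of a *linear* flow. The column space of that flow is a Langevin diffusion on the Grassmannian. Its Gibbs measure gives a bound on the growth rate that is valid at all temperatures.

## 5 COMPARISON WITH SGLD AND DIAGONAL NETWORKS

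Table 1 collects the bounds at $\lambda=C\lambda_\star$ for $\|M_\star\|_F=O(\sigma)$.

| Estimator | $d=n$ | $d=n=p^2$ |
|---|---|---|
| Sharpness-penalized minimizer | $O(\sigma^2rp/n)$ | $O(\sigma^2r/p)$ |
| Label noise SGD, time-averaged error | $\Omega(\sigma^2)$ | $\Omega(\sigma^2)$ |
| Label noise SGD, averaged iterate | $\Omega(\sigma^2n/p^2)$ | $\Omega(\sigma^2)$ |
| Antithetic label noise, $\eta\to0$ then $t\to\infty$ | not covered for $m<p$ | $O(\sigma^2r/p)$ |

*Table 1: Error bounds for Gaussian designs.*

### 5.1 Dimension Dependence

For the Langevin diffusion at inverse temperature $\beta$, Itô's formula adds $d/\beta$ to the drift of $\operatorname{tr}M_t$. For label noise the corresponding term is $\lambda R(W_t)$. It does not involve the width and it vanishes at $W=0$, which suggests that unused parameters cost nothing.

Theorem 1 shows that the dimension enters through the dynamics, because unused directions do not stay unused. This happens even for $k=1$, when the injected noise is one-dimensional at each step.

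The effect is clearest when $M_\star=0$, $d\ge n$ and $\lambda\ge C\lambda_\star$. The penalized minimizer is then $W=0$, which has sharpness zero. Appendix B.4 shows that the algorithm has average sharpness at least $c\lambda np$. This lower bound *increases* with the amount of label noise.

### 5.2 The Role of Commutativity

The noise term in the drift of $v$ is
$$\frac\lambda n\sum_i\big(\|QA_iP\|_F^2-\|PA_iP\|_F^2\big).$$
If the $A_i$ are diagonal and $P$ is a coordinate projection, only the negative part remains. This is the shrinkage behind the Lasso effect in [8, 17]. For Gaussian matrices, the positive part is larger by a factor of about $(p-q)/(q+1)$. For $q=p$ it vanishes again, in agreement with the determinant decay in [21].

## 6 CONCLUSION

In symmetric matrix sensing with noisy labels, label noise SGD does not inherit the statistical guarantees of its implicit regularizer. The noise that generates the penalty also inflates unused directions, and the two effects become significant at the same temperature.

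The results have three limits. For Gaussian designs and $\lambda\ll\lambda_\star$, we prove that the penalized estimator overfits, but we do not prove the same for the algorithm; Theorem 3 closes this gap only for isotropic designs. The bounds concern times after $T_0$, so they do not rule out early stopping from a small initialization. Finally, we treat only the two-factor symmetric model, and deeper models may behave differently.

# Supplementary Materials

## A Technical Background

### A.1 A Martingale Inequality

Let $D_j$ be martingale differences with conditional variances $w_j$, and let $a>0$ satisfy $a|D_j|\le1$. With probability at least $1-e^{-u}$,
$$\sum_{j<N}D_j\le a\sum_{j<N}w_j+\frac ua\qquad\text{for all }N. \tag{6}$$
This form of Freedman's inequality [7] follows from $e^x\le1+x+x^2$ for $x\le1$ and the maximal inequality for nonnegative supermartingales. For a continuous local martingale, (6) holds for every $a>0$, with the quadratic variation in place of $\sum w_j$ [9].

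### A.2 Proof of Lemma 1

We use standard Gaussian estimates from [22].

(i) We have $\mathbb P(\|A_i\|_{op}>C\sqrt p)\le e^{-2p}$ for an absolute constant $C$, and we take a union bound over $n\le e^p$ matrices. The bound on $\varepsilon$ is chi-square concentration.

(ii) For symmetric $Y$ we have $\langle A_i,Y\rangle=\langle\Gamma_i,Y\rangle$. The lower bound is therefore Proposition 1 of [14], and it holds with probability at least $1-2e^{-n/32}$.

The symmetric matrices of unit Frobenius norm and rank at most $2n/p$ have Gaussian width at most $\sqrt{2n/p}\;\mathbb E\|A_1\|_{op}\le C\sqrt n$. Chevet's inequality and Gaussian concentration give the upper bound.

(iii) For a fixed unit vector $x$, the variables $\langle A_i,M_\star\rangle\,x^\top A_ix$ have mean $x^\top M_\star x$ and subexponential norm at most $C\|M_\star\|_F$. Apply Bernstein's inequality on a $\frac14$-net of the sphere.

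(iv) Given $\varepsilon$, the matrix $E$ has the law of $\|\varepsilon\|_nA_1/\sqrt n$, and $\|\varepsilon\|_n\in[\sigma/2,2\sigma]$ with high probability. Now use $\operatorname{tr}A_1\sim\mathcal N(0,p)$, the bound in (i), and the semicircle law [5].

(v) The map $\mathcal T$ is represented by $\frac1n\sum_iA_i\otimes A_i$. Truncate each term on the event $\|A_i\|_{op}\le C\sqrt p$ from (i). This changes its mean by $O(pe^{-p})$ in operator norm. The matrix Hoeffding inequality [20] in dimension $p^2$ then gives a deviation of $O(p\sqrt{(\log p)/n})$. ∎

## B Missing Proofs

### B.1 Proof of Lemma 2

Work in an orthonormal basis adapted to $P$ and $Q$. Let $a$ and $b$ be the blocks $PXP$ and $QXP$, of sizes $q\times q$ and $(p-q)\times q$. Then
$$v(Z')-v(Z)=\tfrac12\log\det\big((I+a)^2+b^\top b\big)=\operatorname{tr}a+\tfrac12\big(\|b\|_F^2-\|a\|_F^2\big)+\cdots.$$
The column space of $Z'$ is the graph of $g=b(I+a)^{-1}$. Hence
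$$P'=\begin{pmatrix}I\\ g\end{pmatrix}(I+g^\top g)^{-1}\begin{pmatrix}I& g^\top\end{pmatrix}=\begin{pmatrix}I-b^\top b&b^\top-ab^\top\\ b-ba&bb^\top\end{pmatrix}+\cdots.$$
The omitted terms form convergent power series in $a,b,b^\top$, of degree at least three. A monomial of degree $j\ge3$ has nuclear norm at most $\|X\|_{op}^{j-2}\|XP\|_F^2$. Summing gives the claim. ∎

### B.2 Proof of Lemma 3

We treat the discrete algorithm first. Fix a step $t<T_L$, drop the index $t$, and let $\mathbb E$ denote expectation given the past.

**Size of a step.** Write $X=X^0+X^1$, where $X^1=\frac\eta k\sum_{i\in B}\xi_iA_i$. Then
$$\mathbb EX=\eta(E-\mathcal A^*e),\qquad \mathbb E[X^1YX^1]=2\eta\lambda\,\mathcal T(Y).$$
Terms that are bilinear in $X^0$ and $X^1$ have mean zero.

Lemma 1 gives $\|E\|_{op}\le C_K\nu$ and $\|\mathcal AM_\star\|_n+\|\varepsilon\|_n\le C_Kh$. In particular $|y_i|\le C_Kh\sqrt n$. Also
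$$|\langle A_i,M\rangle|\le C_0\sqrt p\,L\lambda n=C_0Lh\sqrt n.$$
Since $\eta^2\delta p=2k\eta\lambda p\le2\zeta$ and $\eta h\sqrt{np}=\zeta$, we obtain
$$\|X\|_{op}\le C_K(\sqrt\zeta+L\zeta)\le C_K\gamma/L. \tag{7}$$
Thus Lemma 2 applies and $Z_t$ keeps rank $q$.

Next, $\|A_iP\|_F^2\le C_0^2pq$, $\eta pq\le\zeta/\nu$ and $\eta h^2=\zeta\lambda$. Using Jensen's inequality over the batch for $X^0$, we get
$$\mathbb E\|X^1P\|_F^2\le2C_0^2\eta\nu q,\qquad \mathbb E\|X^0P\|_F^2\le C_0^2\eta^2pq\|e-\varepsilon\|_n^2\le C_K\eta\zeta\Big(\nu q+\frac{\|e\|_n^2}\nu\Big). \tag{8}$$

**Linear terms.** Let $D=QEP+PEQ$. It has rank at most $2q$ and satisfies $\langle E,D\rangle=\|D\|_F^2$. By Lemma 2, the part of the increment $\Delta V$ that is linear in $X$ is $\langle X,P+D/\nu\rangle$. Its mean, divided by $\eta$, is
$$\langle E,P\rangle+\frac{\|D\|_F^2}\nu-\langle e,\mathcal AP\rangle_n-\frac{\langle e,\mathcal AD\rangle_n}\nu .$$
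By Lemma 1(ii) and Young's inequality, this is at least
$$\langle E,P\rangle-C_0\sqrt q\,\|e\|_n-\frac{C_0^2\|e\|_n^2}{4\nu}\ \ge\ \langle E,P\rangle-\frac{\nu q}{32}-\frac{9C_0^2\|e\|_n^2}\nu. \tag{9}$$

**Quadratic terms in $X^1$.** If $\mathcal T$ is replaced by $\mathcal T_0$, then by (5) their mean divided by $\eta$ is
$$\tfrac12\lambda q(p-2q-1)+\frac qp\operatorname{tr}E-\langle E,P\rangle\ \ge\ \frac{\nu q}8-K\gamma\nu q-\langle E,P\rangle. \tag{10}$$

The error from this replacement is $\lambda$ times a sum of boundedly many inner products. Each pairs $(\mathcal T-\mathcal T_0)(P)$ with a matrix of Frobenius norm at most $C_K\sqrt p$, or pairs $(\mathcal T-\mathcal T_0)(Q)$ with a matrix of Frobenius norm at most $C_K\sqrt q$. By Lemma 1(v), the error is at most
$$C_K\lambda p\sqrt{(\log p)/n}\,\sqrt{pq}\le C_K\gamma\nu q.$$

**Remaining terms.** The quadratic terms in $X^0$ and the remainders of Lemma 2 are bounded in absolute value by $C_K(\|X^0P\|_F^2+\|X\|_{op}\|XP\|_F^2)$. By (7) and (8), their mean is at most $C_K\gamma\eta(\nu q+\|e\|_n^2/\nu)$.

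**Conclusion.** The terms $\langle E,P\rangle$ in (9) and (10) cancel. For small $\gamma$ we get
$$\mathbb E\Delta V\ge\eta\Big(\frac{\nu q}{16}-\frac{C_K\|e\|_n^2}\nu\Big).$$
Lemma 2 also gives $|\Delta V|\le C_K\sqrt q\,\|XP\|_F\le C_Kq$. With (8), this yields
$$\mathbb E(\Delta V)^2\le C_Kq\,\eta\big(\nu q+\|e\|_n^2/\nu\big).$$
Apply (6) to the differences $\mathbb E\Delta V-\Delta V$, stopped at $T_L$. Take $a=c_K/q$, with $c_K$ so small that the variance term is at most $\eta(\nu q+\|e\|_n^2/\nu)/32$ per step. This proves the lemma in discrete time.

For the flow, $Z_t$ solves a linear equation with continuous adapted coefficients, so it keeps rank $q$. By Itô's formula, the drift of $V$ consists of the linear terms and the quadratic terms in $X^1$ above. The quadratic variation has rate at most $C_K\nu q^2$. The continuous version of (6) completes the proof. ∎

### B.3 Proof of Lemma 4

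Since $M_{t+\eta}=(I+X)M(I+X)$, the increment of the trace is
$$J=2\langle X,M\rangle+\langle X^2,M\rangle.$$
The first term has mean
$$\eta\big(-2\|e\|_n^2-2\langle e,\mathcal AM_\star\rangle_n+2\langle E,M\rangle\big). \tag{11}$$

Here $\langle E,M\rangle\le C_K\nu\operatorname{tr}M$. By Lemma 1(iii),
$$\langle e,\mathcal AM_\star\rangle_n\ge\langle M_\star,M-M_\star\rangle-C_K\nu(\operatorname{tr}M+\operatorname{tr}M_\star).$$
Moreover,
$$\nu\operatorname{tr}M_\star\le\nu\sqrt r\,Kh\le K\gamma h^2. \tag{12}$$

For the second term of $J$, use $\eta p\operatorname{tr}M\le L\zeta\le\gamma$ to get
$$\mathbb E\langle X^2,M\rangle\le C_0^2p\operatorname{tr}M\,\big(2\eta\lambda+\eta^2\|e-\varepsilon\|_n^2\big)\le C_K\eta\big(\nu\operatorname{tr}M+\gamma\|e\|_n^2+\gamma h^2\big). \tag{13}$$

We now bound the fluctuations. By (7), both $|J|$ and $\langle X^2,M\rangle$ are at most $3\|X\|_{op}\operatorname{tr}M\le\lambda n$. Also
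$$\mathbb E\langle X,M\rangle^2\le2\eta\lambda\|\mathcal AM\|_n^2+\eta^2C_0^2L^2h^2n\,\|e-\varepsilon\|_n^2\le C_K\eta\,\lambda n\Big(\frac1n+L^2\zeta\Big)\big(\|e\|_n^2+h^2\big).$$
Together with $\langle X^2,M\rangle^2\le\lambda n\langle X^2,M\rangle$, this shows that $\mathbb EJ^2/(\lambda n)$ is also bounded by the right side of (13), with a larger $C_K$.

Take $a=1/(2\lambda n)$. For small $\gamma$,
$$\mathbb EJ+a\,\mathbb EJ^2\le\eta\Big(-\|e\|_n^2-2\langle M_\star,M-M_\star\rangle+C_K\nu\operatorname{tr}M+C_K\gamma h^2\Big).$$
Sum over the steps and apply (6). The terms that are linear in $M$ sum to the corresponding terms in $\overline M_T$, and the Cauchy–Schwarz inequality gives the lemma. For the flow, Itô's formula gives the same bounds without the terms of order $\eta^2$. ∎

For Remark 1, note that (11) and (13) imply $\mathbb EJ\le C_K\eta\nu(\lambda n+\operatorname{tr}M)$. Hence $e^{-C_K\nu t}(\lambda n+\operatorname{tr}M_t)$, stopped at $T_L$, is a nonnegative supermartingale. The maximal inequality gives the stated bound.

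### B.4 Completing the Proof of Theorem 1

Work on the events of Lemmas 3 and 4. We have $v(Z_0)\ge q\log s_0$. The inequality of arithmetic and geometric means gives $v(Z_T)\le\frac q2\log(2\operatorname{tr}M_T)$. Since $|\langle E,P\rangle|\le C_K\nu q$ and $\log x\le x$,
$$V(Z_T)-V(Z_0)\le q\Big(\frac{\operatorname{tr}M_T}{\lambda n}+\log^+\frac{\lambda n}{s_0^2}+C_K\Big).$$
Combine this with Lemma 3 and divide by $\nu q$. If $C$ is large and $T\ge T_0$, then
$$\frac T{64}\le\frac{C_K}{\nu^2q}\int_0^T\|e_t\|_n^2\,dt+\frac{\operatorname{tr}M_T}{h^2},\qquad\text{where }\ \nu^2q\ge\frac{h^2}8\min\Big\{1,\frac dn\Big\}. \tag{14}$$

Suppose first that $d<n$ and that the integral term in (14) is at least $T/128$. The matrix $M_t-M_\star$ has rank at most $2m\le2n/p$. Lemma 1(ii) gives $\|e_t\|_n\le C_0\|M_t-M_\star\|_F$, and (3) follows.

In every other case, (14) gives
$$\operatorname{tr}M_T+\int_0^T\|e_t\|_n^2\,dt\ge c_KTh^2.$$
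The choice of $T_0$ ensures that $\operatorname{tr}M_0+2\lambda nu\le2Th^2/C$. Put $\overline\Delta=\overline M_T-M_\star$. For large $C$ and small $\gamma$, Lemma 4 and (12) yield
$$\|M_\star\|_F\|\overline\Delta\|_F+\nu\operatorname{tr}\overline\Delta\ge c_Kh^2. \tag{15}$$

Let $\mathcal R$ be the left side of (3). Then $\|\overline\Delta\|_F\le\sqrt{\mathcal R}$. Each $M_t-M_\star$ has rank at most $2m$, so $\operatorname{tr}\overline\Delta\le\sqrt{2m\mathcal R}$. Since $\nu=h\sqrt{p/n}$, (15) gives
$$\big(K+\sqrt{2d/n}\big)\sqrt{\mathcal R}\ge c_Kh,$$
which implies (3).

Using $\operatorname{tr}\overline\Delta\le\sqrt p\,\|\overline\Delta\|_F$ instead gives $(K+p/\sqrt n)\|\overline\Delta\|_F\ge c_Kh$. If $d\ge n$, then $n\le p^2$, and this implies (4). ∎

Lemma 1(v) also gives
$$\|\lambda\mathcal T(I)-\tfrac\nu2I\|_{op}\le\nu/16 \tag{16}$$
for large $p$ and $n\ge Cp\log p$. When $M_\star=0$ and $d\ge n$, (15) reads $\operatorname{tr}\overline M_T\ge c_K\lambda n$. With (16), this proves the sharpness bound in Section 5.1.

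### B.5 Proof of Theorem 2

Regard $F_\lambda$ as a function of $M$, and put $H=E-\lambda\mathcal T(I)$. Then
$$F_\lambda(M_\star+\Delta)-F_\lambda(M_\star)=\tfrac12\|\mathcal A\Delta\|_n^2-\langle H,\Delta\rangle. \tag{17}$$
From now on, let $\Delta=\widehat M_\lambda-M_\star$.

(a) By (16) and Lemma 1(iv), $\|H+\frac\nu2I\|_{op}\le\nu/8$. Let $\Delta_2\succeq0$ be the compression of $\Delta$ to the kernel of $M_\star$. Then $\Delta_1=\Delta-\Delta_2$ has rank at most $2r$. Since (17) is nonpositive at the minimizer,
$$\tfrac12\|\mathcal A\Delta\|_n^2\le\tfrac{5\nu}8\|\Delta_1\|_*-\tfrac{3\nu}8\|\Delta_2\|_* .$$
Hence $\|\Delta\|_*\le\frac83\|\Delta_1\|_*\le\frac83\sqrt{2r}\,\|\Delta\|_F$. For $n\ge Crp$, Lemma 1(ii) then gives $\|\mathcal A\Delta\|_n\ge\|\Delta\|_F/8$. Therefore $\|\Delta\|_F^2\le C\nu^2r=Ch^2rp/n$.

(b) Let $P_0$ project onto the top $q$ eigenvectors of $E$. For $\nu\le s/C$, Lemma 1(iv) and (16) give $\langle H,P_0\rangle\ge qs/(2C_0)$ and $\|H\|_{op}\le2C_0s$.

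The matrix $M_\star+sP_0/(2C_0^3)$ is feasible because $r+q\le m$. By Lemma 1(ii), the value of (17) there is at most $-qs^2/(8C_0^4)$. The minimizer therefore satisfies $\langle H,\Delta\rangle\ge qs^2/(8C_0^4)$, so $\|\Delta\|_*\ge qs/(16C_0^5)$. Since $\operatorname{rank}\Delta\le2m$,
$$\|\Delta\|_F^2\ge\frac{\|\Delta\|_*^2}{2m}\ge c\,\sigma^2\frac{\min\{d,n\}^2}{nd}=c\,\sigma^2\min\Big\{\frac dn,\frac nd\Big\}.\qquad∎$$

### B.6 Proof of Theorem 3

For an isotropic design, $\mathcal A^*\mathcal A$ is the identity and $\mathcal T=\mathcal T_0$. The matrix $E$ is $\sigma/\sqrt n$ times a Gaussian matrix as in A1, so Lemma 1(iv) holds with high probability. With $Y=M_\star+E$, the flow is
$$dW=\big((Y-M)\,dt+\sqrt{2\lambda}\,d\mathsf B\big)W.$$
Here $\mathsf B$ is standard Brownian motion on the symmetric matrices with the Frobenius norm.

**Linearization.** Let $d\Phi=(Y\,dt+\sqrt{2\lambda}\,d\mathsf B)\Phi$ with $\Phi_0=W_0$. By variation of constants, $\Psi=\Phi^{-1}W$ satisfies $\dot\Psi=-\frac12\Psi W^\top W$ and $\Psi_0=I$. It follows that
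$$\frac d{dt}(\Psi\Psi^\top)^{-1}=\Phi^\top\Phi,\qquad\frac d{dt}\log\det\Psi=-\operatorname{tr}M .$$
Thus
$$\int_0^T\operatorname{tr}M_t\,dt=\tfrac12\log\det\Big(I+\int_0^T\Phi_t^\top\Phi_t\,dt\Big).$$

In this proof, let $q=\lfloor p/4\rfloor$ and let $Z_t$ be the first $q$ columns of $\Phi_t$. A matrix that dominates $I$ has determinant at least that of any principal block. By monotonicity and concavity of $\log\det$,
$$\int_0^T\operatorname{tr}M_t\,dt\ge\tfrac12\log\det\int_{T-1}^TZ_t^\top Z_t\,dt\ge\int_{T-1}^Tv(Z_t)\,dt. \tag{18}$$

**Growth rate.** By Lemma 2 and Itô's formula, the projection $P_t$ is a diffusion on the Grassmannian. Give a tangent vector the Frobenius norm of its block $b$, as in Appendix B.1. The drift due to $Y$ is then $\frac12\nabla\langle Y,P\rangle$.

The noise part of the generator is orthogonally invariant and has the principal part of $\frac\lambda2$ times the Laplace–Beltrami operator. The difference between the two is an invariant vector field. It vanishes, because the orthogonal map $2P-I$ fixes $P$ and reverses its tangent vectors.

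So $P_t$ is an elliptic Langevin diffusion on a compact connected manifold. Its invariant law is $\pi(dP)\propto e^{\langle Y,P\rangle/\lambda}\,dP$, where $dP$ is the uniform probability measure. The martingale part of $v(Z_t)$ has bounded quadratic variation rate. By (5) and the ergodic theorem, almost surely,
$$\frac{v(Z_t)}t\to\Lambda:=\tfrac12\lambda q(p-2q-1)+\int\langle Y,P\rangle\,d\pi .$$

**Lower bound on $\Lambda$.** Nonnegativity of relative entropy and $M_\star\succeq0$ give
$$\int\langle Y,P\rangle\,d\pi\ge\lambda\log\int e^{\langle Y,P\rangle/\lambda}dP\ge\lambda\log\int e^{\langle E,P\rangle/\lambda}dP=:G .$$
We bound $G$ in two ways. First, Jensen's inequality gives $G\ge\frac qp\operatorname{tr}E\ge-qs/\sqrt p$.

Second, for $\alpha\le1$, the $p\times q$ matrices with orthonormal columns have an $\alpha$-net in operator norm of size at most $(3/\alpha)^{pq}$. By invariance, every ball $\{\|P-P_0\|_{op}\le2\alpha\}$ therefore has uniform measure at least $(\alpha/3)^{pq}$. Let $P_0$ project onto the top $q$ eigenvectors of $E$, and take $\alpha=1/(8C_0^2)$. On this ball,
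$$\langle E,P\rangle\ge\frac{qs}{C_0}-4q\alpha C_0s=\frac{qs}{2C_0}.$$
Hence $G\ge qs/(2C_0)-\nu q\log(3/\alpha)$.

Combine the two bounds, giving weight $1/(16\log(3/\alpha))$ to the second. The first term of $\Lambda$ is at least $\nu q/8$. For large $p$ we obtain $\Lambda\ge c_1p(s+\nu)$, with an absolute constant $c_1>0$.

By (18), $\liminf_T\operatorname{tr}\overline M_T\ge\Lambda$. If $\operatorname{tr}M_\star\le c_1ps/2$, then
$$\liminf_{T\to\infty}\|\overline M_T-M_\star\|_F^2\ge\frac{(\Lambda-\operatorname{tr}M_\star)^2}p\ge\frac{c_1^2}4\,p(s^2+\nu^2).$$
This is the claimed bound. ∎

For Remark 3, put $Y'=Y+\frac12\lambda(p+1)I$. The drift of $\operatorname{tr}M_t$ is
$$-2\|M\|_F^2+2\langle Y',M\rangle\le-\|M\|_F^2+\|Y'\|_F^2 .$$
When $M_\star=0$, this gives $\limsup_T\frac1T\int_0^T\mathbb E\|M_t\|_F^2\,dt\le Cp(s^2+\nu^2)$, which matches the lower bound.

### B.7 Proof of Theorem 4

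**Convergence to the gradient flow.** Write
$$\Xi=\frac\eta k\sum_{i\in B}\xi_iA_i,\qquad G_B(W)=\frac1k\sum_{i\in B}\big(y_i-\langle A_i,M\rangle\big)A_i .$$
For fixed $\lambda$ and $k$ we have $\Xi=O(\sqrt\eta)$. A pair of steps maps $W$ to $W'=(I+\Xi+\eta G_B(W))W$, and then to
$$(I-\Xi+\eta G_B(W'))W'=W+\big(2\eta G_B(W)-\Xi^2\big)W+O(\eta^{3/2}),$$
uniformly on bounded sets.

The increment is $O(\eta)$. Since $\mathbb E\,\Xi^2=2\eta\lambda\mathcal T(I)$, its conditional mean is $-2\eta\nabla F_\lambda(W)+O(\eta^{3/2})$. The function $F_\lambda$ is coercive, so its gradient flow is bounded. Stop the iterates when they leave a bounded neighbourhood of that trajectory. Over a bounded time interval, the martingale part is $O(\sqrt\eta)$ in $L^2$ by Doob's inequality, and the remainders sum to $O(\sqrt\eta)$. Grönwall's lemma gives the first claim.

**Global optimality.** A bounded gradient trajectory of a real analytic function converges to a critical point [13]. Call the limit $W_\infty$. The flow has the form
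$$\dot W_t=H_tW_t,\qquad H_t=\mathcal A^*(y-\mathcal AM_t)-\lambda\mathcal T(I),$$
with $H_t\to H_\infty$ and $H_\infty W_\infty=0$. Since $W_0$ is invertible, $W_t$ is a fundamental matrix of $\dot x=H_tx$. All solutions of this linear equation are therefore bounded.

Suppose $H_\infty$ has positive eigenvalues. Let $\Pi$ be their spectral projection and let $\mu$ be the smallest of them. Choose $t_0$ such that $\|H_t-H_\infty\|_{op}\le\mu/4$ for $t\ge t_0$. Start a solution at time $t_0$ from a nonzero vector in the range of $\Pi$, and put $\varphi=\|\Pi x\|^2-\|(I-\Pi)x\|^2$. While $\varphi\ge0$,
$$\dot\varphi\ge2\mu\|\Pi x\|^2-\tfrac\mu2\|x\|^2\ge\mu\varphi .$$
This solution is unbounded, which is a contradiction.

Hence $H_\infty\preceq0$ and $H_\infty M_\infty=0$. These are the optimality conditions for the convex problem of minimizing $F_\lambda$ over $M\succeq0$. ∎
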